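# Sharp Accuracy Limits of Field-of-View and Input Constrained Impact Time Guidance under Small Bounded Seeker Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a planar constant-speed interceptor can reach a stationary target at a prescribed time. The command is bounded, and a field-of-view (FOV) bound holds until a short fixed time before impact. The seeker has relative range error at most $\varepsilon$ and bearing error at most $\delta$. The criterion is the worst-case distance to the target at the prescribed time. For an actuator of order $k$, small errors, and an impact time achievable with strict margins, the best error among deterministic causal laws has order
$$\min\{\varepsilon,\ \delta,\ \varepsilon^{1+1/(k+2)}+\delta^{1+1/(k+1)}\}.$$
For $k\ge1$, requiring zero lateral acceleration at impact replaces $k+2$ by $k+3$, when that requirement can also be met with margins. For the input saturation model used by Singh, Kumar and Mukherjee, with $\delta$ proportional to $\varepsilon$, this raises the error from order $\varepsilon^{4/3}$ to order $\varepsilon^{5/4}$. In that case the coefficient of $\varepsilon^{4/3}$ is also determined, in terms of a universal constant between 2.30 and 2.71. The best terminal acceleration is the fraction $(n+1)^{-1/n}$ of the limit, provided it can be reached with margins, where $n$ is the exponent of the saturation model.

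**Keywords:** Impact time, Field-of-view constraints, Input saturation, Measurement errors, Minimax lower bounds

## 1. Introduction

An impact time guidance law must bring a vehicle to a point at a given instant. At constant speed it can correct its timing only by changing the length of its path, and this ability fades quickly near the target. The seeker's position estimate, on the other hand, is best near the target. Some information therefore arrives too late to be used.

The design problem has a large literature. A timing feedback was added to proportional navigation in [2], and circular trajectories were used in [3]. Nonlinear optimal guidance with an FOV bound was studied in [4]. Recent work treats arrival time and angle by trajectory shaping [5], and simultaneous arrival under curvature constraints [6]. Singh, Kumar and Mukherjee [1] combined an FOV bound with a smooth input saturation model. They list convergence of the lateral acceleration to near zero at interception among their contributions. They also simulate their law with a second-order autopilot, and with a $\pm1\%$ range error and noisy angles. This raises two questions. How small can any law make the error with such a seeker and actuator? Does a vanishing terminal acceleration help?

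Limits caused by imperfect sensing are known for other objectives. Noise-induced miss distance in command guidance was analyzed in [7], and estimation was coupled with reachable sets in [8]. Minimax control with bounded observation errors is treated in [9], and pursuit with adversarial bearing errors in [10]. General lower bounds on the expected cost of sensor-based control, illustrated on a Dubins car, appear in [11]. We know of no earlier result that gives the best attainable accuracy of impact time guidance. The contributions of this paper, all for small bounded errors and bounded commands, are as follows.

Firstly, a lower bound is proved for every deterministic causal law that respects the FOV, whatever estimator it contains (Theorem 1). Secondly, a law of matching order is constructed for the nonlinear kinematics whenever the engagement is feasible with strict margins (Theorem 2). Thirdly, under the same feasibility condition, with actuator dynamics and proportional range and bearing errors, zero terminal acceleration is shown to cost an unbounded factor in accuracy (Corollary 1). Finally, for the saturation model of [1] and proportional errors, the leading coefficient is found as a function of the terminal acceleration (Theorem 3). For $n=2$ the best terminal acceleration is $a_{\max}/\sqrt3$, whenever it can be reached with margins (Corollary 2).

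Several tools are classical. These are the comparison of remaining uncertainty with remaining control authority [9], geometrically spaced corrections [12], flat outputs [13], and nonanticipative strategies [14]. The bearing term $\delta^{1+1/(k+1)}$, taken alone, is what the first of these gives for a chain of integrators. The new elements are the analysis of the timing direction, its coupling with the bearing measurement, and its dependence on the terminal acceleration.

## 2. Problem Formulation

Identify the plane with $\mathbb C$, and choose units in which the speed $V_M$ and the acceleration limit $a_{\max}$ equal 1. The position $p$, heading $\gamma$ and lateral acceleration $a$ satisfy
$$\dot p=e^{\mathrm i\gamma},\qquad \dot\gamma=a. \tag{1}$$
The command $u$ is measurable, with $|u|\le U$. An actuator of order $k=0$ has $a=u$ and $U=1$. An actuator of order $k\ge1$ is
$$\dot b_1=(1-b_1^n)u-\rho b_1,\qquad T_j\dot b_j=b_{j-1}-b_j\quad(2\le j\le k),\qquad a=b_k, \tag{2}$$
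where $n\ge2$ is even, $\rho,T_j>0$, and $|b_j|<1$ at launch.

The case $k=1$ is the saturation model of [1], with the bounded command assumed in Theorem 1 of that paper. The case $k=3$ adds its second-order autopilot. It follows from (2) that $|b_j|<1$ at all times, and that $a,\dot a,\dots,a^{(k)}$ are bounded independently of the command.

Let $t_d$ be the desired impact time and $s=t_d-t$ the time-to-go. **All signals are written as functions of $s$**, so $s=t_d$ is the launch and $s=0$ is the end. A dot means $d/dt$ and a prime means $d/ds$. The terminal position is $p_f$.

The interceptor knows its own state. A measurement of range and bearing to the target $q$ is then equivalent to a *report* $\hat q$ of the target position, with
$$\hat q-p=m\,e^{\mathrm i\vartheta}(q-p),\qquad |m-1|\le\varepsilon,\quad|\vartheta|\le\delta. \tag{3}$$
Here $0<\varepsilon,\delta<1/2$, and $m,\vartheta$ may vary arbitrarily with time. The origin is placed at the launch report, at distance $r_0$ from the interceptor. The lead angle $\sigma$ is the angle between the velocity and $q-p$.

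**Definition 1.** A *law* maps report histories to commands causally: reports that agree up to some instant give commands that agree almost everywhere up to that instant. A *run* of the law is a pair $(q,\hat q(\cdot))$, with launch report $0$, that satisfies (3) along the resulting flight. The *nominal run* is $q=0$, $\hat q\equiv0$. The *error* of the law is $e=\sup|p_f-q|$, taken over all runs.

**Definition 2.** Fix $\sigma_{\max}\in(0,\pi/2)$ and a blind time $s_0\in(0,\min\{1,t_d\})$. A law is *admissible* if $p\ne q$ and $|\sigma|\le\sigma_{\max}$ for $s\ge s_0$ on every run. For $\nu\in\{0,\dots,k\}$, a flight has *class $\nu$* if $a^{(j)}(0)=0$ for $0\le j<\nu$. A law has class $\nu$ if its nominal flight does.

Class 0 imposes no terminal condition. Class 1 asks for zero terminal acceleration when the seeker happens to be exact, which is the property sought in [1].

**Definition 3.** Let $t_d>r_0$. A *reference flight* starts from the given launch state, has a continuous command with $\max|u|<U$, and ends at the origin. For $s>0$ it satisfies $p\neq0$ and $|\sigma|<\sigma_{\max}$, with $\sigma$ measured toward the origin.

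The existence of a reference flight is what is meant by feasibility with strict margins.

**Problem 1.** Determine, for small $\varepsilon$ and $\delta$, the infimum $\mathcal E_\nu(\varepsilon,\delta)$ of the error over admissible laws of class $\nu$.

*Remark 1.* The distance $|p_f-q|$ is at most the miss distance plus the speed times the absolute timing error. The lower bounds below therefore apply to that sum. The blind time is needed because a flight that narrowly misses the target loses it from view. It may be fixed as small as desired.

## 3. Main Results

This section proves the lower bound, constructs a matching law, and then finds the leading coefficient for $k=1$. Write
$$N_x=k+\nu+3,\quad N_y=k+2,\quad E=\varepsilon^{N_x/(N_x-1)}+\delta^{N_y/(N_y-1)},\quad \mu=\varepsilon+\delta. \tag{4}$$
Positive constants $c,C$ may depend on the fixed engagement data and on a chosen reference flight. They do not depend on $\varepsilon$, $\delta$, the law or the run. Two preliminary facts are needed.

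**Lemma 1.** *Let $\gamma^*$ be the heading of a reference flight. Every $\gamma$ that agrees with $\gamma^*$ near launch, and is close enough to it in $W^{k+1,\infty}$, is the heading of a flight with $|u|<U$.*

*Proof.* For $k=0$, take $u=\dot\gamma$. Otherwise set $b_k=\dot\gamma$, $b_{j-1}=b_j+T_j\dot b_j$, and $u=(\dot b_1+\rho b_1)/(1-b_1^n)$. This expresses $u$ as a smooth function of the current values of $\dot\gamma,\dots,\gamma^{(k+1)}$ wherever $|b_1|<1$. The reference has $\max|b_1|<1$ and $\max|u|<U$, and both inequalities survive small perturbations. ∎

**Lemma 2.** *If a reference flight of class $\nu$ exists, then one exists with $a^*(s)=As^\nu+o(s^\nu)$ and $A\ne0$.*

*Proof.* The command is continuous, so $a^*\in C^k$ and the expansion holds for some $A$. Suppose $A=0$.

Since $t_d>r_0$, the heading is not constant. Hence there are $\chi_1,\chi_2\in C_c^\infty(0,t_d)$ for which the two numbers $\int \mathrm i e^{\mathrm i\gamma^*}\chi_j$ are linearly independent over $\mathbb R$. Let $\chi_0$ be smooth, zero near launch, and equal to $s^{\nu+1}$ near $s=0$. By the implicit function theorem, for small $c_0\ne0$ there are $c_1,c_2=O(c_0)$ such that the heading $\gamma^*+\sum c_j\chi_j$ leads to the origin. This flight has class $\nu$ and $A\ne0$, and Lemma 1 supplies its continuous command.

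Since $|a|\le1$, any flight ending at the origin has $p\ne0$ and $|\sigma|\le s$ for $0<s\le1$. Away from $s=0$, the strict FOV inequality persists by continuity. ∎

### 3.1. Lower Bound for All Guidance Laws

**Theorem 1.** *There is $c>0$ such that, for all sufficiently small $\varepsilon$ and $\delta$, every admissible law of class $\nu$ has error*
$$e\ge c\min\{\varepsilon,\delta,E\}.$$

*Proof.* Denote the nominal flight by a superscript $0$, and rotate the axes so that $\gamma^0(0)=0$. The class condition and the bound on $a^{(\nu)}$ give $|\gamma^0(s)|\le Cs^{\nu+1}$.

We first bound the effect of a late correction. Let another command agree with the nominal one for $s\ge\tau$, where $\tau\le1$. Successive integration of (2) gives $|b_j-b_j^0|\le C\tau^j$. Hence $|\gamma-\gamma^0|\le C\tau^{k+1}$, which also holds for $k=0$. Now use
$$|\cos\gamma-\cos\gamma^0|\le|\gamma^0||\gamma-\gamma^0|+\tfrac12|\gamma-\gamma^0|^2$$
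and $\nu\le k$. For some constant $C_1$,
$$|\operatorname{Re}(p_f-p_f^0)|\le C_1\tau^{N_x},\qquad|\operatorname{Im}(p_f-p_f^0)|\le C_1\tau^{N_y}. \tag{5}$$

We next hide a displacement of the target until it is too late to correct. For small $D>0$, consider the two cases
$$(q,N)=(D,N_x)\qquad\text{and}\qquad(q,N)=(\mathrm iD,N_y).$$
Define $\tau$ by $C_1\tau^N=D/4$, and suppose that $e\le D/4$.

Put $Z(s)=-p^0(s)=-p_f^0+\int_0^se^{\mathrm i\gamma^0}$. For $s\le s_0$,
$$\operatorname{Re}Z\ge\sin s-e,\qquad|\operatorname{Im}Z|\le s^2/2+e.$$
For $s\ge s_0$, the FOV constraint makes the range decrease with time, so $|Z(s)|\ge|Z(s_0)|$. Since $N\ge2$, it follows for small $D$ that
$$|Z|\ge cs,\qquad|\operatorname{Im}Z|\le Cs^2,\qquad D\le Cs^2\qquad(\tau\le s\le t_d). \tag{6}$$

Let the seeker report $0$ for $s\ge\tau$ and $q$ for $s<\tau$. The later reports are exact. For $s\ge\tau$ the flight is nominal, and
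$$me^{\mathrm i\vartheta}=(1+\omega)^{-1},\qquad\omega=q/Z,\qquad|\omega|\le CD/\tau\le CD^{(N-1)/N}\le\tfrac12 .$$

- If $q=D$, then $|m-1|\le2|\omega|$. Also, (6) gives $|\vartheta|\le2|\operatorname{Im}\omega|\le CD$. So (3) holds for $D=c\min\{\varepsilon^{N_x/(N_x-1)},\delta\}$.
- If $q=\mathrm iD$, then $|\vartheta|\le2|\omega|$. Also, (6) gives $\big||1+\omega|^2-1\big|\le2|\operatorname{Re}\omega|+|\omega|^2\le CD$. So (3) holds for $D=c\min\{\delta^{N_y/(N_y-1)},\varepsilon\}$.

In either case we have a run. Its endpoint must differ from $p_f^0$ by at least $D-2e\ge D/2$ in the direction of $q$, whereas (5) allows only $D/4$. Therefore $e>D/4$ for both choices of $D$. One of the two terms of $E$ is at least $E/2$, and the claim follows. ∎

### 3.2. Guidance Strategy Attaining the Bound

Fix a reference flight as in Lemma 2, with axes chosen so that $\gamma^*(0)=0$. Choose $s_1\le s_0$ such that $|\gamma^*|\le\sigma_{\max}/8$ and $a^*/(As^\nu)\in[1/2,2]$ on $(0,s_1]$.

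The strategy commands a perturbation $\psi$ of the cross-track velocity:
$$\sin\gamma=\sin\gamma^*+\psi,\qquad\psi\in W^{k+1,\infty},\qquad\psi=0\ \text{ for }s\ge s_1 .$$
By Lemma 1 there is $\eta_1>0$ such that this heading can be flown, with $|\gamma|\le\sigma_{\max}/4$ for $s\le s_1$, as long as $|\psi^{(k+1)}|\le\eta_1$. To define the laws on all report histories, set $u=0$ whenever the formula of Lemma 1 is undefined or exceeds the bound. The proofs show that this never happens on a run.

Put $h=-\tan\gamma^*$, so that $h'=a^*\sec^2\gamma^*$. Expanding $\cos\gamma$ in $\psi$ gives
$$p(s)-p^*(s)=\int_s^{s_1}(h+\mathrm i)\psi+O\Big(\int_s^{s_1}\psi^2\Big). \tag{7}$$
Write $\Lambda\psi=\int_0^{s_1}(h+\mathrm i)\psi$. Take a smooth $\chi\ge0$, supported in $(1/2,1)$, with $\int\chi=1$. For $\tau\le s_1$, let $\chi_\tau(s)=\chi(s/\tau)/\tau$ and define the pulses
$$X_\tau=-\frac{\chi_\tau'}{\int h'\chi_\tau},\qquad Y_\tau=\chi_\tau-\Big(\int h\chi_\tau\Big)X_\tau .$$
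Integration by parts gives $\Lambda X_\tau=1$ and $\Lambda Y_\tau=\mathrm i$. Since $|\int h'\chi_\tau|\ge c\tau^\nu$ and $|h|\le Cs^{\nu+1}$,
$$|X_\tau^{(j)}|\le C\tau^{-2-\nu-j},\qquad|Y_\tau^{(j)}|\le C\tau^{-1-j}\qquad(0\le j\le k+1). \tag{8}$$

**Lemma 3.** *There is a constant $M_0$ such that $|q|,|\hat q|\le M_0\mu$ on every run. If also $|p(s)-p^*(s)|\le M\mu$ at some $s\le s_1$, then at that instant*
$$|\operatorname{Re}(\hat q-q)|\le\varepsilon s+C\delta s^{\nu+2}+C_M\mu^2,\qquad|\operatorname{Im}(\hat q-q)|\le2\delta s+C\varepsilon s^2+C_M\mu^2. \tag{9}$$
*Only $C_M$ depends on $M$.*

*Proof.* By (3), the range is at most $2r_0$ at launch, and hence at most $2r_0+t_d$ throughout. Moreover,
$$\hat q-q=(me^{\mathrm i\vartheta}-1)(q-p),$$
and the first factor has modulus at most $\mu$. Since the launch report is $0$, the first claim follows.

The real and imaginary parts of the first factor are bounded by $\varepsilon+\delta^2$ and $2\delta$. Those of $q-p$ are bounded by $s+(M+M_0)\mu$ and $Cs^{\nu+2}+(M+M_0)\mu$. Multiplying gives (9). ∎

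The *dyadic law* with thresholds $\tau_y\le\tau_x\le s_1$ reads the seeker at the times-to-go $\tau_j=2^{-j}s_1$. Write $\hat q(\tau_j)=x_j+\mathrm iy_j$, with $x_{-1}=y_{-1}=0$. On $[\tau_{j+1},\tau_j]$ it uses
$$\psi=\mathbf 1_{\{\tau_j\ge\tau_x\}}(x_j-x_{j-1})X_{\tau_j}+\mathbf 1_{\{\tau_j\ge\tau_y\}}(y_j-y_{j-1})Y_{\tau_j}. \tag{10}$$
Let $j_x$ and $j_y$ be the last indices for which the two indicators equal 1. The corrections telescope, so $\Lambda\psi=x_{j_x}+\mathrm iy_{j_y}$.

**Theorem 2.** *Suppose a reference flight of class $\nu$ exists. Then, for all sufficiently small $\varepsilon$ and $\delta$,*
$$c\min\{\varepsilon,\delta,E\}\le\mathcal E_\nu(\varepsilon,\delta)\le C\min\{\varepsilon,\delta,E\}.$$
*The upper bound is achieved by a law whose flights all have class $\nu$ and satisfy the FOV bound for $s>Ce$, where $e$ is its error.*

*Proof.* The lower bound is Theorem 1. For the upper bound we give two laws and use the better one.

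*A law with error $O(E)$.* Suppose that $|p-p^*|\le M\mu$ at $\tau_0,\dots,\tau_J$ under (10). For $j\le J$, Lemma 3 gives
$$|x_j-x_{j-1}|\le C(\varepsilon\tau_j+\delta\tau_j^{\nu+2})+C_M\mu^2,\qquad|y_j-y_{j-1}|\le C(\delta\tau_j+\varepsilon\tau_j^2)+C_M\mu^2 .$$
For $j=0$ this uses $|\hat q|\le M_0\mu$ and the fact that $\tau_0$ is fixed. By (8) and summation of geometric series, on $[\tau_{J+1},s_1]$ we have
$$|\psi^{(k+1)}|\le C\big(\varepsilon\tau_x^{1-N_x}+\delta\tau_y^{1-N_y}+\varepsilon\tau_y^{-k}\big)+C_M\mu^2\big(\tau_x^{-N_x}+\tau_y^{-N_y}\big), \tag{11}$$
$$\int\psi^2\le C_M\big(\varepsilon^2\tau_x^{-1-2\nu}+\mu^4\tau_x^{-3-2\nu}+\mu^4\tau_y^{-1}+\mu^2\big). \tag{12}$$

Now take $M=2M_0+1$, $\tau_x=KE^{1/N_x}$ and $\tau_y=KE^{1/N_y}$, with $K\ge1$. From (4),
$$\varepsilon\le E^{1-1/N_x},\qquad\delta\le E^{1-1/N_y},\qquad\mu^2\le2E,\qquad E=o(\mu).$$
In (11), the term $\varepsilon\tau_y^{-k}$ is at most $E^{2/N_y-1/N_x}=o(1)$, and the other terms total at most $C/K$. Fix $K$ large. Then $|\psi^{(k+1)}|\le\eta_1$ for small $\mu$, so the planned heading is flown.

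Since $3+2\nu\le N_x$, the right side of (12) is at most $CE$. At $\tau_{J+1}$, the linear term of (7) telescopes to a number of modulus at most $2M_0\mu$. The remainder is at most $CE\le\mu$. Hence $|p-p^*|\le M\mu$ at $\tau_{J+1}$. This inequality is trivial at $\tau_0$, so by induction it holds at every sample.

Since $\tau_{j_x}<2\tau_x$ and $\tau_{j_y}<2\tau_y$, (7) and (9) give
$$|p_f-q|\le C(\varepsilon\tau_x+\delta\tau_x^2+\delta\tau_y+E)\le CE.$$
The term $\delta\tau_x^2$ is bounded using $N_x\le2N_y$.

*A law with error $O(\min\{\varepsilon,\delta\})$.* Follow the reference through $P_1=p^*(s_1)$ and $P_2=p^*(s_1/2)$. The slope of the chord from $p^*(s)$ to the origin is the mean of $\tan\gamma^*$ over $[0,s]$, with weight $\cos\gamma^*$. Since $\gamma^*$ is strictly monotone, so is this slope. Thus $P_1$ and $P_2$ are linearly independent over $\mathbb R$. The maps
$$z\mapsto(|z-P_1|,|z-P_2|),\qquad z\mapsto(\arg(z-P_1),\arg(z-P_2))$$
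therefore have invertible differentials at $0$, and are bi-Lipschitz near $0$.

Choose any $\tilde q$ with $|\tilde q|\le M_0\mu$ that is compatible, in the sense of (3), with the reports at $P_1$ and $P_2$. The true target is one such point. The ranges of $q$ and $\tilde q$ differ by at most $C\varepsilon$, and their bearings by at most $2\delta$. Hence $|\tilde q-q|\le C\min\{\varepsilon,\delta\}$.

Now use $\psi=c_1X_{s_1/2}+c_2Y_{s_1/2}$. By (7), the smooth map $(c_1,c_2)\mapsto p_f$ has the identity as its differential at $0$. So $p_f=\tilde q$ for suitable $c_1,c_2=O(\mu)$.

*Constraints.* For both laws, $\psi$ vanishes near $s=0$, so every flight has class $\nu$. For $s\ge s_1$ the flight is the reference and $|q|\le M_0\mu$, so the FOV bound holds for small $\mu$. For $s\le s_1$, write
$$q-p=(q-p_f)+\int_0^se^{\mathrm i\gamma}.$$
The integral has modulus at least $s/2$ and argument at most $\sigma_{\max}/4$ in absolute value. Hence $|\sigma|\le\sigma_{\max}/2+\arcsin(2e/s)\le\sigma_{\max}$ for $s>Ce$. ∎

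**Corollary 1.** *Let $k\ge1$ and $\delta=\theta\varepsilon$ with $\theta>0$ fixed. If a reference flight of class 1 exists, then as $\varepsilon\to0$,*
$$\mathcal E_0=\Theta\big(\varepsilon^{1+1/(k+2)}\big),\qquad\mathcal E_1=\Theta\big(\varepsilon^{1+1/(k+3)}\big).$$
*In particular, $\mathcal E_1/\mathcal E_0\to\infty$.*

*Proof.* A flight of class 1 also has class 0. Apply Theorem 2 for both values of $\nu$. In each case the first term of $E$ dominates, and $E=o(\varepsilon)$. ∎

*Remark 2.* A lateral perturbation changes the length of a curved path to first order, but the length of a straight path only to second order. Straightening the final approach thus gives up timing authority just when the best range measurements arrive.

### 3.3. Optimal Terminal Acceleration for the Input Saturation Model

In this subsection $k=1$, and $\delta=\theta\varepsilon$ with $\theta>0$ fixed. After rescaling, the last moments of the engagement reduce to a game that contains no engagement parameters.

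**Definition 4.** Let $W_K$ be the set of 1-Lipschitz real functions $w$ on $[0,\infty)$ that vanish on $[K,\infty)$. A *strategy* assigns to each $w\in W_K$ a function $v[w]\in L^\infty[0,K]$ such that

- $|v[w]|\le1$ and $\int_0^K\lambda^2v[w]\,d\lambda=0$;
- for each $\lambda$, the restriction of $v[w]$ to $[\lambda,K]$ depends only on the restriction of $w$ to $[\lambda,K]$.

Define
$$c(K)=\inf_v\ \sup_{w\in W_K}\Big|\int_0^K\frac{\lambda^3}6v[w]\,d\lambda-w(0)\Big|,\qquad c_*=\sup_{K>0}c(K).$$

Here $\lambda$ is the scaled time-to-go, $w$ is the drifting along-track report, and $v$ is the command. The moment condition keeps the cross-track miss at zero.

**Lemma 4.** $2.30<c_*\le2.71$.

*Proof.* Take $w(\lambda)=(K-\lambda)_+$ and $\bar\lambda=2^{-1/3}K$. The moment condition gives
$$\int_0^K\frac{\lambda^3}6v=\int_0^K\frac{\lambda^2(\lambda-\bar\lambda)}6v\le\int_0^K\frac{\lambda^2|\lambda-\bar\lambda|}6=\frac{(1-2^{-1/3})K^4}{24}.$$
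Hence $c(3)\ge3-\frac{27}8(1-2^{-1/3})>2.30$.

For the upper bound, let $b=2.71$ and $S(\lambda)=b+\lambda^3/15-(\lambda-b)_+$. Then $S'=\lambda^2/5-\mathbf 1_{\{\lambda>b\}}>0$ for $\lambda>0$, so $S$ maps $[0,\infty)$ bijectively onto $[b,\infty)$. Minimizing separately over $\lambda\le b$ and $\lambda\ge b$ gives
$$S(\lambda)-\lambda\ge\min\Big\{b-\tfrac23\sqrt5,\ 2b-\tfrac43\sqrt{10}\Big\}>\tfrac65 .$$
Put $f(\lambda)=-3w'(\lambda)/(\lambda-S^{-1}(\lambda))$ for $\lambda>b$, and $f=0$ otherwise. Then $|f|\le5/2$. Define $v$ by
$$\tfrac12\lambda^2v(\lambda)=f(\lambda)-f(S(\lambda))S'(\lambda).$$
The right side has modulus at most $\frac52(\mathbf 1_{\{\lambda>b\}}+S')=\lambda^2/2$, so $|v|\le1$. Since $S(\lambda)>\lambda$, the rule is causal and $v$ vanishes beyond $K$. A change of variable gives $\int\lambda^2v=0$ and
$$\int\frac{\lambda^3}6v=\frac13\int_b^\infty(\lambda-S^{-1}(\lambda))f(\lambda)\,d\lambda=w(b).$$
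Finally, $|w(b)-w(0)|\le b$. ∎

**Theorem 3.** *Let $k=1$, $\delta=\theta\varepsilon$ and $g(a)=U|a|(1-a^n)$.*

*(i) Consider admissible laws along a sequence $\varepsilon\to0$, whose nominal terminal accelerations converge to $a_f$. Then*
$$\liminf e\,\varepsilon^{-4/3}\ge c_*\,g(a_f)^{-1/3},$$
*where the right side is infinite if $g(a_f)=0$.*

*(ii) If a reference flight has terminal acceleration $a_f\ne0$, there are admissible laws whose terminal accelerations tend to $a_f$ and whose errors satisfy $e\,\varepsilon^{-4/3}\to c_*\,g(a_f)^{-1/3}$.*

*Proof.* Both parts use the following identities, valid when $\phi(\tau)=\phi'(\tau)=0$:
$$\int_0^\tau\phi=\int_0^\tau\frac{s^2}2\phi'',\qquad\int_0^\tau s\phi=\int_0^\tau\frac{s^3}6\phi''. \tag{13}$$

**Part (i).** We turn the laws into a strategy for the game. Passing to a subsequence, we may assume $e\,\varepsilon^{-4/3}\to L<\infty$. Fix $K>0$, $\bar g>g(a_f)$ and $0<\eta<\min\{1,K\}$. Set
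$$\bar\varepsilon=(1-\eta)\varepsilon,\qquad\ell=(\bar\varepsilon/\bar g)^{1/3},\qquad G=U(1-a_f^n).$$
Use the axes of Theorem 1. For $w\in W_K$, consider the real target and reports
$$q=\bar\varepsilon\ell\,w(\eta),\qquad\hat q(s)=\bar\varepsilon\ell\,w(\max\{s/\ell,\eta\}).$$
The resulting flight is nominal for $s\ge K\ell$, and stays within $O(\ell^3)$ of the nominal flight afterwards. Also $e=O(\ell^4)$. For small $\varepsilon$, the pair $(q,\hat q)$ is a run:

- For $s\le\eta\ell$, the report is exact.
- For $\eta\ell\le s\le\sqrt\ell$, we have $q-p=s(1+o(1))$ uniformly. The difference $\hat q-q$ is real, with modulus at most $\bar\varepsilon s$. So $|m-1|\le\bar\varepsilon(1+o(1))\le\varepsilon$ and $\vartheta=o(\varepsilon)$.
- For $s\ge\sqrt\ell$, the argument for (6) gives $|q-p|\ge c\sqrt\ell$, while $|\hat q-q|\le K\varepsilon\ell$. So $me^{\mathrm i\vartheta}=1+o(\varepsilon)$.

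Let $u^\pm,\gamma^\pm,p_f^\pm$ belong to the runs generated by $\pm w$, and define
$$\tilde v(\lambda)=\frac{u^+(\ell\lambda)-u^-(\ell\lambda)}{2U},\qquad v_\varepsilon[w]=\frac{a_fG}{\bar g}\,\tilde v .$$
This map is causal, and $|v_\varepsilon[w]|\le1$.

On $[0,K\ell]$, both accelerations equal $a_f+o(1)$, and $\gamma^\pm=-a_fs+o(\ell)$. By (2), the difference $\phi=\gamma^+-\gamma^-$ satisfies $\phi''(s)=2G\tilde v(s/\ell)+o(1)$, with zero data at $K\ell$. Now (1) and (13) give
$$\operatorname{Im}(p_f^+-p_f^-)=\int\phi+o(\ell^3)=G\ell^3\int_0^K\lambda^2\tilde v+o(\ell^3),$$
$$\operatorname{Re}(p_f^+-p_f^-)=a_f\int s\phi+o(\ell^4)=2\bar\varepsilon\ell\int_0^K\frac{\lambda^3}6v_\varepsilon[w]+o(\ell^4).$$
The two targets differ by the real number $2\bar\varepsilon\ell w(\eta)$, and each is reached within $e$. Therefore
$$\int_0^K\lambda^2v_\varepsilon[w]\to0,\qquad\limsup\Big|\int_0^K\frac{\lambda^3}6v_\varepsilon[w]-w(0)\Big|\le\frac{L\bar g^{1/3}}{(1-\eta)^{4/3}}+\eta. \tag{14}$$

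Give the unit ball $B$ of $L^\infty[0,K]$ its weak-* topology. By the Banach–Alaoglu and Tychonoff theorems, the maps $v_\varepsilon$ have a cluster point in $B^{W_K}$. Causality is a closed condition, and both moments are continuous. So the cluster point is a strategy, and $c(K)$ is at most the bound in (14). Let $\eta\to0$ and $\bar g\downarrow g(a_f)$, and take the supremum over $K$. This gives $c_*\le Lg(a_f)^{1/3}$.

**Part (ii).** Use the setting of Section 3.2 with the given reference flight and $\nu=0$. Let $u_f$ be its terminal command. Fix $\eta\in(0,1)$, keep $G=U(1-a_f^n)$, and now define $\ell$ by
$$(1-\eta)g(a_f)\ell^3=\varepsilon.$$
The perturbation is $\psi=\psi_1+\psi_2+\psi_3$, with the following three terms.

*The first term* is the dyadic law (10), with $\tau_x=K\ell$ and $\tau_y=\varepsilon^{2/5}$. The constant $K$ is fixed below. Write $\tau_{j_x}=K_1\ell$, so that $K\le K_1<2K$.

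*The second term* cancels the reference command near the end, which frees the whole interval $[-U,U]$. Put
$$\phi_0(s)=-\tfrac12(1-a_f^n)u_f\,(K_1\ell-s)_+^2,\qquad\psi_2=\phi_0-(\operatorname{Re}\Lambda\phi_0)X_{s_1}-(\operatorname{Im}\Lambda\phi_0)Y_{s_1}.$$
Then $\Lambda\phi_0=O(\varepsilon)$ and $\Lambda\psi_2=0$.

*The third term* plays the game. Divide $[0,K_1]$ into equal steps of length $d\le\eta$, and let $\lambda_j=K_1-jd$. The scaled reports and target are
$$z_j=\frac{\operatorname{Re}\hat q(\ell\lambda_j)-x_{j_x}}{\varepsilon\ell},\qquad z=\frac{\operatorname{Re}q-x_{j_x}}{\varepsilon\ell}.$$
Set $w_0=z_0=0$, and let $w_j$ be the point of $[w_{j-1}-d,w_{j-1}+d]$ nearest to $z_j$. Let $w$ be piecewise linear, with $w(K_1)=0$ and $w(\lambda_{j+1})=w_j$. Then $w\in W_{K_1}$, and the one-step delay makes it causal. Choose a strategy $v$ for the horizon $K_1$ with worst-case value at most $c_*+\eta$. Let $\psi_3\in C^1$ vanish for $s\ge K_1\ell$ and satisfy
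$$\psi_3''(s)=(1-\eta)\,G\operatorname{sign}(a_f)\,v[w](s/\ell)\qquad(s<K_1\ell).$$

We first check that this plan can be flown. With the chosen thresholds, (11) and (12) read
$$|\psi_1''|\le CK^{-3}+o(1),\qquad\int\psi_1^2=O(\varepsilon^{5/3}),$$
where $C$ is independent of $K$ and $M$. For large $K$, the induction of Theorem 2 therefore applies down to $s=K_1\ell$, with $M$ enlarged to cover the displacement $O(\varepsilon)$ caused by $\psi_2$.

At $s=K_1\ell$ we have $\psi=\psi'=0$. Whatever command follows, $p-p^*$ changes by only $O(\ell^3)=O(\varepsilon)$. So Lemma 3 applies at every sampling instant, with $M$ depending only on $K$, $\eta$ and the fixed data. The two bounds on $\psi_1$ thus hold to the end.

On $[0,K_1\ell]$, the planned flight has $\gamma=o(1)$ and $a=a_f+o(1)$. From $(\sin\gamma)''=\dot a\cos\gamma-a^2\sin\gamma$ and (2),
$$(1-a_f^n)u=(1-a_f^n)u_f+\psi''+o(1)=\psi_1''+\psi_3''+o(1).$$
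Hence $|u|\le(1-\eta)U+CK^{-3}+o(1)$. This is below $U$ for fixed large $K$ and small $\varepsilon$. The law is admissible because it follows the reference for $s\ge s_1$.

It remains to bound the error. By (9), $|z_j-z|\le\lambda_j+\beta$ for some $\beta=o(1)$. The same bound holds for $w_j$, by induction. This is clear if $w_j=z_j$. If $w_j=w_{j-1}+d<z_j$, then
$$w_j-z\le z_j-z\le\lambda_j+\beta,\qquad z-w_j\le\lambda_{j-1}+\beta-d=\lambda_j+\beta.$$
The remaining case is symmetric. Consequently $|w(0)-z|\le\eta+o(1)$.

Since $h=a_fs+O(s^2)$, (13) gives
$$\operatorname{Im}\Lambda\psi_3=0,\qquad\operatorname{Re}\Lambda\psi_3=\varepsilon\ell\int_0^{K_1}\frac{\lambda^3}6v[w]+O(\ell^5).$$
Also $\int\psi^2=O(\varepsilon^{5/3})$, and (9) gives $y_{j_y}-\operatorname{Im}q=O(\varepsilon^{7/5})$. Both are $o(\varepsilon\ell)$. By (7), uniformly over runs,
$$|p_f-q|\le\varepsilon\ell\,\Big|\int_0^{K_1}\frac{\lambda^3}6v[w]-z\Big|+o(\varepsilon\ell)\le\frac{c_*+2\eta+o(1)}{\big((1-\eta)g(a_f)\big)^{1/3}}\,\varepsilon^{4/3}.$$
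Let $\eta$ tend to zero sufficiently slowly with $\varepsilon$. Part (i) supplies the reverse inequality. ∎

**Corollary 2.** *Let $k=1$, $\delta=\theta\varepsilon$ and $a_{\rm opt}=(n+1)^{-1/n}$. If some reference flight ends with $|a|=a_{\rm opt}$, then*
$$\mathcal E_0=(c_*+o(1))\Big(\frac{(n+1)^{1+1/n}}{nU}\Big)^{1/3}\varepsilon^{4/3}.$$
*For every family of admissible laws with $e/\mathcal E_0\to1$, the magnitude of the nominal terminal acceleration tends to $a_{\rm opt}$.*

*Proof.* On $[-1,1]$, the function $g$ has maximum $nU(n+1)^{-1-1/n}$, attained only at $\pm a_{\rm opt}$. Every sequence of terminal accelerations has a convergent subsequence. Apply Theorem 3(i) to such subsequences, and Theorem 3(ii) to the given reference flight. ∎

## 4. Illustrative Engagements

This section checks the feasibility hypotheses for distant launches and lists the rates for the actuator models of [1].

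### 4.1. Feasibility for distant launches

In [1], the impact times considered lie between $r_0/V_M$ and $r_0/(V_M\cos\sigma_{\max})$. Every fixed ratio $t_d/r_0$ inside this range is covered once $r_0$ is large.

**Lemma 5.** *Let the actuator start at rest. Fix the launch lead angle $\sigma_0$, with $|\sigma_0|<\sigma_{\max}$, and the ratio $t_d/r_0\in(1,\sec\sigma_{\max})$. For large $r_0$, reference flights of every class exist. If $k=1$ and*
$$\frac{nU}{n+1}>\rho+\frac1{2\sigma_{\max}},$$
*then for large $r_0$ there is also one that ends with $a=a_{\rm opt}$.*

*Proof.* Consider smooth lead angle profiles $\sigma(r)$, $0\le r\le1$, with $|\sigma|<\sigma_{\max}$, with $\sigma=0$ near $r=0$, and with $r\sin\sigma=\sin\sigma_0$ near $r=1$. They form a convex set in the variable $\sin\sigma$. The length $\int_0^1\sec\sigma\,dr$ comes arbitrarily close to both $1$ and $\sec\sigma_{\max}$, so it equals $t_d/r_0$ for some profile.

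The corresponding curve is straight near both ends. Its dilation by $r_0$ needs a command of size $O(1/r_0)$, so it is a reference flight of every class.

For the second claim, put $J=U(1-a_{\rm opt}^n)-\rho a_{\rm opt}$. The hypothesis gives $J>0$ and $a_{\rm opt}^2/(2J)<\sigma_{\max}$. Hence $a$ can be raised smoothly from $0$ to $a_{\rm opt}$, with $0\le\dot a<J$, while the heading turns by less than $\sigma_{\max}$. This ramp has $|u|<U$ and a fixed duration.

Substitute the ramp for the end of the final straight segment. The endpoint moves by $O(1)$, which is $O(1/r_0)$ before dilation. Restore it as in Lemma 2, using two fixed bumps supported before that segment, with coefficients $O(1/r_0)$. On the segment and the ramp, all headings lie in an interval shorter than $\sigma_{\max}$, so $|\sigma|<\sigma_{\max}$. Earlier in the flight, the lead angle changes by $o(1)$. ∎

### 4.2. Comparison of actuator models

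Table 1 lists the rates given by Theorem 2 when $\delta$ is proportional to $\varepsilon$ and the relevant reference flights exist.

**Table 1.** Order of the best worst-case error.

| Actuator | Free terminal acceleration ($\nu=0$) | Zero terminal acceleration ($\nu=1$) | Actuator at rest at impact ($\nu=k$) |
|---|---|---|---|
| Ideal, $k=0$ | $\varepsilon^{3/2}$ | not defined | not defined |
| Saturation model, $k=1$ | $\varepsilon^{4/3}$ | $\varepsilon^{5/4}$ | $\varepsilon^{5/4}$ |
| With second-order autopilot, $k=3$ | $\varepsilon^{6/5}$ | $\varepsilon^{7/6}$ | $\varepsilon^{9/8}$ |

Consider any admissible law for the saturation model of [1] that has a bounded command and zero nominal terminal acceleration. No choice of gains or filter can bring its worst-case error below order $\varepsilon^{5/4}$. Dropping the terminal condition permits order $\varepsilon^{4/3}$, and nothing better.

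## 5. Conclusions

This paper has determined, up to constant factors, the best worst-case accuracy of planar impact time guidance with FOV and command bounds, for small bounded seeker errors and strictly feasible engagements. Each additional order of actuator dynamics worsens the range exponent. So does each derivative of the acceleration that is required to vanish at impact, starting with the acceleration itself. For the saturation model of [1], with proportional range and bearing errors, asymptotically optimal laws must finish in a turn at $(n+1)^{-1/n}a_{\max}$ whenever that value can be reached with margins.

The results are asymptotic. The penalty for zero terminal acceleration grows slowly, as $\varepsilon^{-1/12}$ for $k=1$, and no ranking of laws at a particular noise level is claimed. The errors here are bounded and adversarial, so the Gaussian angle noise simulated in [1] needs a separate analysis. The constant $c_*$ is characterized by Definition 4, but its value is only shown to lie in $(2.30,\,2.71]$.
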